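\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\noindent{\bf The Cost of Exact Propagation from Anchors for Shapley Vectors in Cooperative Product Games}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}

In the product game $T(S)=1-\prod_{j\in S}(1-p_j)$, one exact Shapley value, called an anchor, yields certified estimates of the other $n-1$ values in $O(n)$ operations (Wei and Wei 2025). We ask how many anchors are needed to make this propagation exact. Suppose that all but $m$ of the values are supplied free of charge. We work in exact real arithmetic, count nonscalar multiplications, divisions and sign tests, and allow failure on a set of games of measure zero.

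The $m$ missing values can be computed at cost $O(n\log(m+1))$. Our main result is the matching lower bound
\[
\Omega(n\log m)-O(n).
\]
It holds for every scheme in which either the tests or the divisors are computed without the anchors, even if the scheme chooses its anchors adaptively. In this class, exact propagation at cost $O(n)$ is possible if and only if $m$ is bounded. For any fixed $\varepsilon\in(0,1)$, being given $n-n^{\varepsilon}$ of the values saves only a constant factor over being given none. Without the restriction on tests and divisors, we prove the lower bound $\frac m2\log_2\frac m8-5n$, which has the optimal order when $m=\Omega(n)$. This second bound holds even if the anchors are replaced by $n-m$ arbitrary real functions of the game.

\medskip
\noindent{\it Key words:} Shapley value; Cooperative product games; Anchors; Algebraic complexity; Lower bounds.

\noindent{\it MSC:} 91A12, 68Q17, 68W30.

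\section{Known methods for propagating Shapley values and the existing research gap}

Let $E=\{1,\dots,n\}$, $n\ge2$, be a set of devices that participate independently with probabilities $p=(p_1,\dots,p_n)\in(0,1)^n$. The worth of a coalition $S$ is the probability $T(S)=1-\prod_{j\in S}(1-p_j)$ that it contains a participant. Write
\[
P(t)=\prod_{j\in E}(1-p_jt),\qquad P_i(t)=\prod_{j\ne i}(1-p_jt),\qquad P_{ij}(t)=\prod_{l\ne i,j}(1-p_lt).
\]
By the formula of Owen (1972), the Shapley value of player $i$ is
\begin{equation}\label{eq:phi}
\phi_i(p)=p_i\int_0^1P_i(t)\,dt .
\end{equation}
The product game $1-T$ (Rosales 2014) has the values $-\phi_i$, so our results apply to it as well.

\subsection{Exact and approximate propagation}
In some games one Shapley value gives all the others by a short recursion. This happens in the airport game (Littlechild and Owen 1973) and in nearest-neighbour data valuation (Jia et al.\ 2019). Once the players are sorted, each value follows exactly from its neighbour in $O(1)$ operations.

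Wei and Wei (2025) brought this approach to the game $T$. They compute one \emph{anchor} $\phi_1$ exactly and propagate it through the identity
\begin{equation}\label{eq:WW}
\phi_i=\phi_1+(p_i-p_1)\int_0^1P_{1i}(t)\,dt
\end{equation}
or an equivalent one. Estimating the integrals gives the other values in $O(n)$ operations, with certified errors. Evaluating them exactly, by polynomial division, takes about $5n^2$ operations. They also propose using several anchors, chosen according to the probabilities, to reduce the error.

\subsection{Existing gaps and scope of this study}

\paragraph{1. The gap.}
Propagation in $T$ has so far been either linear and approximate, or exact and superlinear. A better identity, or a larger supply of anchors, might give both properties at once. To isolate this question we make the anchors free and let their number be $n-m$. For $m=1$, the efficiency identity $\sum_i\phi_i=T(E)$ gives the last value in $O(n)$ operations. For $m=n$, the whole vector must be computed from scratch. We study the range in between.

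\medskip
\paragraph{2. Scope of our study.}
We count nonscalar operations and sign tests in exact real arithmetic, and a scheme may fail on a set of measure zero. Section~\ref{sec:model} gives the definitions. We prove three bounds.
\begin{itemize}
\item The $m$ missing values can be obtained at cost $O(n\log(m+1))$, as affine functions of the anchors (Theorem~\ref{thm:upper}).
\item Every scheme costs at least $\frac m2\log_2\frac m8-5n$, even if it receives $n-m$ arbitrary real numbers in place of the anchors (Theorem~\ref{thm:advice}).
\item Every scheme whose tests do not involve the anchors, and every scheme whose divisors do not involve them, costs $\Omega(n\log m)-O(n)$ (Theorem~\ref{thm:main}).
\end{itemize}
The third bound is the main result. It shows that the cost grows with the number of players, at the rate $\log m$ per player, even when the number of values to be computed is tiny compared with $n$. Its restriction is met by the recursions above and by evaluations of \eqref{eq:WW} that compute the integral from the probabilities alone.

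\subsection*{Organization of the Paper}
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:advice} proves the unrestricted lower bound, and Section~\ref{sec:lower} the main one. Section~\ref{sec:examples} gives an example, a comparison and the limits of the analysis.

\section{Related work: the cost of exact Shapley values}\label{sec:related}

\subsection{Algorithms and bounds for Shapley values}
QuadraSHAP (Mohammadi et al.\ 2026) evaluates \eqref{eq:phi} by Gauss--Legendre quadrature. It obtains the exact vector in $O(n^2)$ operations and certified approximations with fewer nodes. The FFT--multipoint method described by Wei and Wei (2025) is exact in $O(n\log^2n)$ operations. Neither method uses known Shapley values. Cabello and Chan (2018) apply fast evaluation of sums of fractions to geometric games, and our upper bound uses the same kind of subroutine. The lower bounds of Uribarri and Matakos (2026) count queries to the characteristic function, whereas here the parameters of the game are given.

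\subsection{Lower bounds in algebraic complexity}
Strassen (1973) proved that the coefficients of $P$ require $\Omega(n\log n)$ multiplications. Baur and Strassen (1983) extended his degree bound to single functions by differentiating the computation, and Ben-Or (1983) gave a version for computation trees. We use all three results.

Several other ideas below also have earlier sources. Measuring complexity by the dimension of a span of products is due to Shoup and Smolensky (1997); see Narayanan (2026) for a recent related approach through sumsets. Treating unknown quantities as extra variables in a degree argument goes back to Heintz and Sieveking (1980). The count of cubes in Lemma~\ref{lem:case1} is Vitushkin's argument (see Yomdin and Comte 2004).

\subsection{Position of this work}
The classical bounds concern programs that receive only the parameters of the problem. Our programs also receive up to $n-1$ polynomials of degree $n$ in those parameters, closely related to the ones they must compute. A valid scheme must be correct only when these extra inputs are the true anchors, so it does not compute a prescribed function of its inputs. The lower bounds have to hold for every possible relation among the values. We know of no earlier superlinear lower bound for propagation from anchors.

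\section{Propagation schemes and their cost}\label{sec:model}

\subsection{Setting and notation}
A \emph{computation tree} is a finite program that uses real constants, the operations $+,-,\times,\div$, and three-way branching on the sign of a computed quantity. A multiplication is \emph{nonscalar} if neither factor is a constant, and a division is nonscalar if the divisor is not a constant. The \emph{cost} of the tree is the largest number of nonscalar operations and tests on a path. Additions and scalar multiplications are free, so lower bounds on the cost also hold for the total number of operations.

\begin{definition}
Let $1\le m\le n$. An \emph{$(n,m)$-scheme} is a computation tree with input $p\in(0,1)^n$ that may request values $\phi_j(p)$ at no cost, at most $n-m$ of them on each path. It never divides by zero. Each leaf either outputs the exact vector $\phi(p)$ or reports failure, and the set of inputs leading to failure has Lebesgue measure zero.

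A quantity is \emph{anchor-free} if no requested value enters its computation. A scheme is \emph{admissible} if all its tested quantities are anchor-free, or if all its divisors are anchor-free. We write $\mathcal C(n,m)$ for the least cost of an admissible $(n,m)$-scheme.
\end{definition}

Requests may follow tests, so the choice of anchors may depend on the game.

\begin{theorem}[Cost of exact propagation]\label{thm:main}
There are absolute constants $\gamma_1,\gamma_2,\gamma_3>0$ such that, for $n\ge2$ and $1\le m\le n$,
\[
\gamma_1\,n\log_2m-\gamma_2\,n\ \le\ \mathcal C(n,m)\ \le\ \gamma_3\,n\log_2(m+1).
\]
In particular, $\mathcal C(n,m)=\Theta(n\log m)$ for all $m$ above an absolute constant, and $\mathcal C(n,m)=O(n)$ if and only if $m=O(1)$.
\end{theorem}

\subsection{Known results used in the proofs}
For (F1)--(F4), see also B\"urgisser, Clausen and Shokrollahi (1997).

\begin{enumerate}
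\item[(F1)] (Strassen 1973; Borodin and Moenck 1974.) Each of the following takes $O(m\log(m+1))$ nonscalar operations and $O(m\log^2(m+1))$ operations in total, without tests or nonscalar divisions: expanding a product of $m$ linear factors; putting a sum of $m$ fractions $\omega_j/(p_j-u)$ over a common denominator; evaluating a polynomial of degree at most $m$ at $m$ points.
\item[(F2)] (Baur and Strassen 1983.) If a rational function is computed with $L$ nonscalar operations, then all its first partial derivatives can be computed together with at most $3L$.
\item[(F3)] (Ben-Or 1983.) There is an absolute constant $\kappa$ such that a subset of $\R^n$ whose membership is decided by a tree of cost $h$ has at most $2^{\kappa(h+n)}$ connected components.
\item[(F4)] (Strassen 1973.) If a tuple of rational functions of $r$ variables is computed with $L$ nonscalar operations, then the complex Zariski closure of its graph, an irreducible variety of dimension $r$, has degree at most $2^L$.
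\item[(F5)] (Chardin 1989.) On an irreducible complex variety of dimension $r$ and degree $\Delta$, the polynomials of degree at most $D$ define a space of functions of dimension at most $\Delta\binom{D+r}{r}$.
\item[(F6)] (Krull; see Matsumura 1986.) In a Noetherian local ring, passing to the quotient by one element of the maximal ideal lowers the dimension by at most one.
\end{enumerate}
Applying (F5) to the variety in (F4) gives the following.

\begin{lemma}[Span of products]\label{lem:span}
Let $Z_1,\dots,Z_\ell\in\R(X_1,\dots,X_r)$ be computed together with $L$ nonscalar operations. Then the monomials of degree at most $D$ in $X_1,\dots,X_r,Z_1,\dots,Z_\ell$ span a real vector space of dimension at most $2^L\binom{D+r}{r}$.
\end{lemma}

\section{From the anchors to the missing Shapley values}\label{sec:upper}

\subsection{Efficiency in the subgames}
Efficiency in $T$ gives one linear equation for the Shapley vector. Efficiency in the subgames with one player removed gives $n$ further equations. For distinct probabilities, put
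\[
K_{aj}=\frac{p_j}{p_j-p_a}\quad(j\ne a),\qquad K_{aa}=-\sum_{j\ne a}K_{aj}.
\]
The relation $p_jP_j-p_aP_a=(p_j-p_a)P_{aj}$, which underlies \eqref{eq:WW}, gives
\begin{equation}\label{eq:poly}
\sum_{j\in E}K_{aj}\,p_jP_j(t)=\sum_{j\ne a}p_jP_{aj}(t)=-P_a'(t).
\end{equation}
Integrating over $[0,1]$, we obtain
\begin{equation}\label{eq:system}
\sum_{j\in E}K_{aj}\,\phi_j=1-\prod_{j\ne a}(1-p_j),\qquad a\in E .
\end{equation}
Let $M$ be the set of $m$ missing players and $A=E\setminus M$ the set of anchors. The equations with $a\in M$ form a square system for the missing values, with matrix $K_M=(K_{ab})_{a,b\in M}$.

\begin{lemma}[Solvability]\label{lem:nonsing}
Suppose that $A\neq\emptyset$, that the $p_j$ are distinct, and that no $p_a$, $a\in M$, lies between two anchor probabilities. Then $K_M$ is nonsingular. In particular, $\det K_M$ is a nonzero rational function of $p$.
\end{lemma}

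\begin{proof}
Suppose that $\sum_{a\in M}\xi_aK_{ab}=0$ for all $b\in M$, and let $W=\sum_{a\in M}\xi_aP_a$. By \eqref{eq:poly}, $W'$ is a linear combination of the $P_j$ with $j\in A$. Hence $W'$ vanishes at the $m$ points $1/p_a$, $a\in M$.

The polynomial $W$ vanishes at the $n-m$ points $1/p_j$, $j\in A$. By Rolle's theorem, $W'$ has $n-m-1$ zeros between them, and by hypothesis these differ from the previous $m$ zeros. Since $\deg W'\le n-2$, we get $W'=0$. As $W$ has a zero, $W=0$. Evaluating at $1/p_a$ gives $\xi_a=0$ for each $a\in M$.
\end{proof}

\subsection{Computational cost}

\begin{theorem}[Upper bound]\label{thm:upper}
For every set $M$ of $m\ge1$ players there is an $(n,m)$-scheme that requests only values outside $M$, has cost $O(n\log(m+1))$, and performs $O(n\log^2(m+1))$ operations in total. Its tests and divisors are anchor-free, and its outputs are affine in the anchors.
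\end{theorem}

\begin{proof}
Suppose first that $m^3\le n$. To set up the system we need, for each $a\in M$, the two sums
\[
\sum_{j\in A}\frac{p_j}{p_j-p_a},\qquad \sum_{j\in A}\frac{p_j\phi_j}{p_j-p_a}.
\]
Split $A$ into $O(n/m)$ blocks of at most $m$ players. For each block, use (F1) to put each sum over a common denominator, as a function of $p_a$, and to evaluate the numerator and denominator at the $m$ points $p_a$. Over all blocks this takes $O(n\log(m+1))$ nonscalar operations and $O(n\log^2(m+1))$ operations in total.

The right-hand sides of \eqref{eq:system} follow from $P(1)$ in $O(n)$ operations. Forming $K_M$ and solving by Gaussian elimination takes $O(m^3)=O(n)$ more. All divisors and pivots depend only on $p$, and the scheme tests them before dividing. It can fail only if two probabilities coincide or $\det K_M=0$. By Lemma~\ref{lem:nonsing}, this is a set of measure zero.

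If $m^3>n$, ignore the anchors and use the FFT--multipoint method. Writing $P=\sum_ra_rt^r$, one has
\[
\phi_i=p_i\sum_{s=0}^{n-1}p_i^{\,s}\sum_{r=0}^{n-1-s}\frac{a_r}{r+s+1}.
\]
The inner sums form one convolution with a constant vector. By (F1), the vector takes $O(n\log n)$ nonscalar operations and $O(n\log^2n)$ in total, and here $\log n<3\log m$.
\end{proof}

\section{A lower bound for arbitrary auxiliary numbers}\label{sec:advice}

\subsection{Independent monomials}
Both lower bounds exhibit more independent products than Lemma~\ref{lem:span} allows for a cheap program. The independence comes from the next lemma. Recall that a formal power series is a \emph{unit} if its constant term is nonzero.

\begin{lemma}[Independence modulo an ideal]\label{lem:indep}
Let $\mathcal O=\R[[x_j:j\in N]]$, with $N$ finite, and let $I$ be an ideal generated by $g$ series without constant term. There is a set $J\subseteq N$, $|J|\ge|N|-g$, with the following property: distinct monomials in the variables $x_j$, $j\in J$, each multiplied by an arbitrary unit of $\mathcal O$, are linearly independent over $\R$ modulo $I$.
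\end{lemma}

\begin{proof}
By (F6), $\dim\mathcal O/I\ge|N|-g$. We show by induction on $\rho$ that every proper ideal $I$ with $\dim\mathcal O/I\ge\rho$ has such a set $J$ of size $\rho$. For $\rho=0$, take $J=\emptyset$; a unit does not lie in $I$.

Let $\rho\ge1$. Choose a prime ideal $\mathfrak p\supseteq I$ with $\dim\mathcal O/\mathfrak p\ge\rho$. It is not maximal, so $x_j\notin\mathfrak p$ for some $j$. The proper ideal $I'=\mathfrak p+(x_j)$ satisfies $\dim\mathcal O/I'\ge\rho-1$ by (F6). Let $J'$ be a set of size $\rho-1$ for $I'$. Since $x_j\in I'$, we have $j\notin J'$. Put $J=J'\cup\{j\}$.

Suppose that a nontrivial combination of the stated kind lies in $I$, and hence in $\mathfrak p$. Divide it by the highest power of $x_j$ that divides all monomials with nonzero coefficient. The quotient still lies in $\mathfrak p$, because $\mathfrak p$ is prime. Modulo $I'$, only the terms free of $x_j$ remain, and there is at least one. This contradicts the choice of $J'$.
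\end{proof}

\subsection{The unrestricted bound}

\begin{theorem}[Arbitrary auxiliary numbers]\label{thm:advice}
Let $y:(0,1)^n\to\R^{n-m}$ be any function. Suppose that a computation tree of cost $L$, on input $(p,y(p))$, outputs $\phi(p)$ for all $p$ in a set that is not of measure zero. Then
\[
L\ \ge\ \frac m2\log_2\frac m8-5n .
\]
In particular, this holds for every $(n,m)$-scheme, admissible or not.
\end{theorem}

\begin{proof}
The claim is trivial for $m<8$. Otherwise let $d=\lfloor m/8\rfloor$.

\emph{Independent products.} Let $\tau_1,\dots,\tau_d$ be the Gauss--Legendre nodes on $[0,1]$. In the polynomials $\phi_j(p)$, substitute $p_l=1/\tau_l$ for $l\le d$ and $p_j=x_j$ for $j>d$. These values are not probabilities, but independence after a substitution implies independence before it. For $j>d$, expanding $P_j=P/(1-x_jt)$ gives
\[
\phi_j=\sum_{k\ge0}\mu_k(x)\,x_j^{k+1},\qquad \mu_k(x)=\int_0^1t^kP(t)\,dt .
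\]
At $x=0$, $P$ is a nonzero multiple of the Legendre polynomial of degree $d$ on $[0,1]$. Thus $\mu_0,\dots,\mu_{d-1}$ have no constant term, and $\mu_d$ is a unit. Modulo $I=(\mu_0,\dots,\mu_{d-1})$, the series $\phi_j$ therefore equals $x_j^{d+1}$ times a unit.

Lemma~\ref{lem:indep} supplies a set $J$ with $|J|\ge n-2d$. Modulo $I$, the product
\[
\prod_{j\in J}p_j^{\alpha_j}\phi_j^{\beta_j},\qquad 0\le\alpha_j,\beta_j\le d,
\]
is a unit times $\prod_{j\in J}x_j^{\alpha_j+(d+1)\beta_j}$, and these monomials are distinct. We obtain at least $(d+1)^{2n-4d}$ linearly independent polynomials in $p$, each a monomial of degree at most $2nd$ in $(p,\phi)$.

\emph{Counting.} Some leaf gives the correct output on a set $U$ that is not of measure zero. Its outputs are rational functions $G_j$ of the $r=2n-m$ input variables $(p,y)$. A polynomial identity in $(p,G)$ holds for $(p,\phi(p))$ on $U$, and hence for all $p$. So the same monomials in $(p,G)$ are independent too. Since $n\le r\le2n$, Lemma~\ref{lem:span} and the inequality $\binom ab\le(ea/b)^b$ give
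\[
(d+1)^{2n-4d}\le2^L\binom{2nd+r}{r}\le2^L(2e)^{2n}(d+1)^{2n-m}.
\]
Hence $L\ge(m-4d)\log_2(d+1)-5n$, where $m-4d\ge m/2$ and $d+1>m/8$.

For a scheme, let $y(p)$ list the requested values in the order of request, padded with zeros.
\end{proof}

\section{The lower bound for admissible schemes}\label{sec:lower}

Theorem~\ref{thm:advice} says nothing when $m\log m\le n$, because a scheme then has too few outputs. We obtain more outputs by differentiating it. The gradient of any relation among the Shapley values evaluates a function of one variable at all $n$ probabilities. Four well-chosen relations will yield at least $3.5n$ quantities with many independent products, all computed from only $3n$ inputs.

This argument needs a game in which most probabilities take only a few values, and near which the scheme follows a single path. We first show that avoiding all such games is itself expensive.

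\subsection{Setting and notation}

\begin{lemma}\label{lem:reduce}
A scheme of cost $L$ with anchor-free divisors can be replaced by one of cost at most $2L$ with anchor-free tests.
\end{lemma}

\begin{proof}
Some output leaf is reached on a set of positive measure. Keep the arithmetic instructions and requests on its path, and delete the tests. Before each nonscalar division, test the divisor and report failure if it is zero. The divisors are nonzero rational functions of $p$, so failure occurs on a set of measure zero. The outputs are rational functions of $p$ that agree with $\phi$ on a set of positive measure. They therefore agree with $\phi$ wherever no divisor vanishes.
\end{proof}

From now on, fix an $(n,m)$-scheme of cost $L$ with anchor-free tests. We may assume $m\ge512$, since for smaller $m$ the lower bound is trivial when $\gamma_2\geq 9\gamma_1$. Put
\[
d=\bigl\lfloor(m/8)^{1/6}\bigr\rfloor\ge2,\qquad v_s=\frac{s}{d+1},\qquad \mathcal V=\{v_1,\dots,v_d\}.
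\]
Then $8d^6\le m\le n$, and in particular $d\le n/256$. For each output leaf, fix a set $M_0$ of $8d^5$ players whose values are not requested on its path.

Let $\mathcal R$ be the set of $p\in(0,1)^n$ such that
\begin{enumerate}
\item[(i)] $p$ reaches an output leaf;
\item[(ii)] each quantity tested on the way is either nonzero at $p$, or identically zero as a rational function of $p$;
\item[(iii)] $p_a\notin\mathcal V$ for every player $a$ in the set $M_0$ of that leaf.
\end{enumerate}

\begin{lemma}\label{lem:R}
The set $\mathcal R$ is dense in $(0,1)^n$. Each of its points has a neighbourhood in $\mathcal R$ whose points all reach the same leaf. Membership in $\mathcal R$ is decided by a tree of cost at most $L+3n$ that makes no requests.
\end{lemma}

\begin{proof}
The complement of $\mathcal R$ in $(0,1)^n$ lies in the failure set together with finitely many zero sets of nonzero polynomials, so it has measure zero. The second claim follows from (ii) and (iii) by continuity.

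For the third, check $0<p_j<1$ with $2n$ tests. Then run the scheme with all instructions that depend on anchors deleted; this is possible because its tests are anchor-free. Reject if (i) or (ii) fails, and check (iii) with $8d^6\le n$ further tests.
\end{proof}

Call $p$ \emph{clustered} if at most $n/50$ of its coordinates lie outside $\mathcal V$.

\subsection{Case 1: $\mathcal R$ contains no clustered point}

\begin{lemma}\label{lem:case1}
If $\mathcal R$ contains no clustered point, then
\[
\kappa(L+4n)\ \ge\ \frac n{50}\log_2d-n\log_23 .
\]
\end{lemma}

\begin{proof}
The hyperplanes $p_j=v_s$ divide $[0,1]^n$ into $(d+1)^n$ closed cubes, and each cube meets $\mathcal R$. In a cube $\mathcal Q$, choose a point $p\in\mathcal R$ with the largest possible number $k$ of coordinates in $\mathcal V$. By hypothesis, $k<49n/50$. Let $F$ be the affine subspace obtained by fixing these $k$ coordinates, and let $\Gamma$ be the connected component of $\mathcal R\cap F$ that contains $p$.

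The point $p$ lies in the relative interior of the face $\mathcal Q\cap F$. A point on the relative boundary of this face has a further coordinate in $\mathcal V\cup\{0,1\}$, so it is not in $\mathcal R$. Hence $\Gamma$ lies in the relative interior of the face. The pair $(F,\Gamma)$ thus determines the face, and the face belongs to $2^k$ cubes.

There are $\binom nkd^k$ subspaces $F$ for each $k$. By Lemma~\ref{lem:R} and (F3), each set $\mathcal R\cap F$ has at most $2^{\kappa(L+4n)}$ components. Therefore
\[
(d+1)^n\le\sum_{k<49n/50}\binom nk(2d)^k\,2^{\kappa(L+4n)}\le3^n\,d^{49n/50}\,2^{\kappa(L+4n)},
\]
and the claim follows.
\end{proof}

\subsection{Case 2: $\mathcal R$ contains a clustered point}
Let $p^*\in\mathcal R$ be clustered. By Lemma~\ref{lem:R}, we may perturb its coordinates outside $\mathcal V$ to make them pairwise distinct. Let $N=\{j:p_j^*\in\mathcal V\}$, and let $\nu$ be the number of distinct values among the $p_j^*$. Then
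\begin{equation}\label{eq:nu}
|N|\ge\frac{49n}{50},\qquad \nu\le\frac n{50}+d .
\end{equation}
Let $M_0$ be the set attached to the leaf of $p^*$. By (iii), each $p_a^*$, $a\in M_0$, differs from every other coordinate of $p^*$.

\medskip
\paragraph{1. The gradient of a relation.}
Introduce variables $y_1,\dots,y_n$. Let $G_a(p,y)$ be the rational function computed for output $a$ on the path of $p^*$, with $y_j$ in place of each requested value $\phi_j$. It does not involve $y_b$ for $b\in M_0$. It is defined at $(p^*,\phi(p^*))$, since the scheme never divides by zero. For $\xi\in\R^{M_0}$, put
\[
\Psi_\xi(p,y)=\sum_{a\in M_0}\xi_a\bigl(y_a-G_a(p,y)\bigr),\qquad
\lambda_i(p)=\frac{\partial\Psi_\xi}{\partial y_i}\bigl(p,\phi(p)\bigr).
\]
Then $\Psi_\xi$ is computed with at most $L$ nonscalar operations, and $\Psi_\xi(p,\phi(p))=0$ for all $p$ near $p^*$. Also $\lambda_a=\xi_a$ for $a\in M_0$. Define
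\[
H_\xi(u;p)=\int_0^1\frac{t}{1-ut}\sum_{i\in E}\lambda_i(p)\,p_iP_i(t)\,dt,\qquad
w_j(p)=\int_0^1\frac{P_j(t)}{1-p_jt}\,dt .
\]
These functions are analytic for $u\in(0,1)$ and $p$ near $p^*$, and $H_\xi$ is linear in $\xi$.

\begin{lemma}\label{lem:grad}
For $p$ near $p^*$ and every $j\in E$,
\[
H_\xi(p_j;p)=\frac{\partial\Psi_\xi}{\partial p_j}\bigl(p,\phi(p)\bigr)+w_j(p)\,\frac{\partial\Psi_\xi}{\partial y_j}\bigl(p,\phi(p)\bigr).
\end{lemma}

\begin{proof}
With $\delta_{ij}$ the Kronecker symbol, \eqref{eq:phi} gives
\[
\frac{\partial\phi_i}{\partial p_j}=\delta_{ij}\,w_j-p_i\int_0^1\frac{t\,P_i(t)}{1-p_jt}\,dt .
\]
Indeed, the right-hand side is $-p_i\int_0^1tP_{ij}\,dt$ for $i\ne j$, and $\int_0^1P_j\,dt$ for $i=j$. Differentiating $\Psi_\xi(p,\phi(p))=0$ with respect to $p_j$ now gives
\[
\frac{\partial\Psi_\xi}{\partial p_j}+\lambda_jw_j-H_\xi(p_j;p)=0 .\qedhere
\]
\end{proof}

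\paragraph{2. The number of zeros.}
The next lemma is the reason for working at a clustered point.

\begin{lemma}\label{lem:zeros}
If $\xi\ne0$, the orders of vanishing of $H_\xi(\,\cdot\,;p^*)$ at $v_1,\dots,v_d$ sum to less than $\nu$.
\end{lemma}

\begin{proof}
At $p=p^*$, write
\[
\sum_{i\in E}\lambda_ip_iP_i(t)=P(t)\sum_{i\in E}\frac{\lambda_ip_i}{1-p_it}=P(t)\,\frac{f(t)}{\Pi(t)},
\]
where $\Pi(t)$ is the product of $1-zt$ over the $\nu$ distinct values $z$ of the coordinates, and $\deg f<\nu$. Choose $a\in M_0$ with $\xi_a\ne0$. No other coordinate equals $p_a^*$, so the sum of fractions has a pole at $1/p_a^*$. Hence $f\ne0$.

If the lemma fails, there are integers $k_s\ge0$ with $\sum_sk_s=\nu$ such that the derivatives of $H_\xi(\,\cdot\,;p^*)$ of orders below $k_s$ vanish at $v_s$. This says that $tPf/\Pi$ is orthogonal on $[0,1]$ to the $\nu$ functions
\[
\frac{t^k}{(1-v_st)^{k+1}},\qquad 1\le s\le d,\quad 0\le k<k_s .
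\]
These functions are linearly independent, as their poles show. They therefore form a basis of the $\nu$-dimensional space of fractions $g(t)/\prod_s(1-v_st)^{k_s}$ with $\deg g<\nu$. Taking $g=f$ gives
\[
\int_0^1\frac{t\,P(t)\,f(t)^2}{\Pi(t)\prod_s(1-v_st)^{k_s}}\,dt=0 .
\]
This is impossible, since the integrand is nonnegative and not identically zero.
\end{proof}

\paragraph{3. Choosing four relations.}

\begin{lemma}\label{lem:four}
There are nonzero $\xi^{(1)},\dots,\xi^{(4)}\in\R^{M_0}$ with the following property. If $k_{qs}$ is the order of vanishing of $H_{\xi^{(q)}}(\,\cdot\,;p^*)$ at $v_s$, then for each $s$ the $d^4$ sums
\[
\sum_{q=1}^4\alpha_qk_{qs},\qquad \alpha_1,\dots,\alpha_4\in\{0,\dots,d-1\},
\]
are distinct.
\end{lemma}

\begin{proof}
Choose the vectors in turn. At step $q$, call an integer $k\ge0$ \emph{forbidden at $v_s$} if
\[
\beta k=\sum_{l<q}\beta_lk_{ls}\qquad\text{for some integers }0<\beta<d,\ |\beta_l|<d .
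\]
At most $(d-1)(2d-1)^3<8d^4$ integers are forbidden at each point.

For every $s$ and every $k$ forbidden at $v_s$, require that the $k$-th derivative of $H_\xi(\,\cdot\,;p^*)$ vanish at $v_s$. These are fewer than $8d^5=|M_0|$ homogeneous linear conditions on $\xi$, so they have a nonzero solution $\xi^{(q)}$. Its orders $k_{qs}$ are finite by Lemma~\ref{lem:zeros}, and none of them is forbidden.

If two different tuples $\alpha$ gave the same sum for some $s$, then $k_{qs}$ would be forbidden for the largest index $q$ at which they differ.
\end{proof}

\paragraph{4. Counting products.}

\begin{lemma}\label{lem:case2}
If $\mathcal R$ contains a clustered point, then $L\ge\frac n{24}\log_2d-n$.
\end{lemma}

\begin{proof}
Regard $(p,y,w)$ as $3n$ independent variables, and define the rational functions
\[
Z_{qj}(p,y,w)=\frac{\partial\Psi_{\xi^{(q)}}}{\partial p_j}+w_j\,\frac{\partial\Psi_{\xi^{(q)}}}{\partial y_j},\qquad 1\le q\le4,\quad j\in N .
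\]
The vectors $\xi^{(q)}$ are constants. By (F2), all the $Z_{qj}$ are computed with at most $12L+4n$ nonscalar operations. They are defined at the point $(p^*,\phi(p^*),w(p^*))$.

Substitute $p_j=p_j^*+x_j$ for $j\in N$ and $p_j=p_j^*$ for $j\notin N$, together with $y=\phi(p)$ and $w=w(p)$. This is an $\R$-algebra homomorphism from the rational functions defined at that point to $\mathcal O=\R[[x_j:j\in N]]$. For $j\in N$, let $s(j)$ be the index with $p_j^*=v_{s(j)}$. By Lemma~\ref{lem:grad}, the image of $Z_{qj}$ is
\[
H_{\xi^{(q)}}(p_j;p)=\sum_{k\ge0}h_{q,s(j),k}(x)\,x_j^k,\qquad
h_{q,s,k}(x)=\frac1{k!}\,\frac{\partial^kH_{\xi^{(q)}}}{\partial u^k}(v_s;p).
\]
The series $h_{q,s,k}$ has no constant term for $k<k_{qs}$, and it is a unit for $k=k_{qs}$. Let $I$ be the ideal generated by all the $h_{q,s,k}$ with $k<k_{qs}$. By Lemma~\ref{lem:zeros}, these are fewer than $4\nu$ generators. Modulo $I$, the image of $Z_{qj}$ is $x_j^{k_{q,s(j)}}$ times a unit.

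By Lemma~\ref{lem:indep}, \eqref{eq:nu} and $d\le n/256$, we obtain a set $J\subseteq N$ with
\[
|J|\ \ge\ |N|-4\nu\ \ge\ \frac{9n}{10}-4d\ \ge\ \frac{7n}8 .
\]
Consider the products
\[
\prod_{j\in J}\prod_{q=1}^4Z_{qj}^{\alpha_{qj}},\qquad 0\le\alpha_{qj}<d .
\]
Modulo $I$, the image of such a product is a unit times the monomial in which $x_j$, $j\in J$, has exponent $\sum_q\alpha_{qj}k_{q,s(j)}$. By Lemma~\ref{lem:four}, different products give different monomials. By the choice of $J$, the images are linearly independent, and hence so are the products.

There are $d^{4|J|}\ge d^{7n/2}$ products, each of degree at most $4n(d-1)$ in the $Z_{qj}$. Lemma~\ref{lem:span}, with $r=3n$, gives
\[
d^{7n/2}\le2^{12L+4n}\binom{4nd}{3n}\le2^{12L+4n}\Bigl(\frac{4ed}3\Bigr)^{3n}\le2^{12L+10n}\,d^{3n}.
\]
Thus $12L\ge\frac n2\log_2d-10n$.
\end{proof}

\subsection{Combining the two cases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
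The upper bound is Theorem~\ref{thm:upper}. For a scheme with anchor-free tests, Lemmas~\ref{lem:case1} and~\ref{lem:case2} give
\[
L\ \ge\ \min\Bigl\{\frac1{50\kappa},\frac1{24}\Bigr\}\,n\log_2d-O(n),
\]
and $\log_2d\ge\frac16\log_2m-\frac32$. By Lemma~\ref{lem:reduce}, a scheme with anchor-free divisors satisfies the same bound up to a factor of two.
\end{proof}

\section{Worked example, comparison, and limits of the analysis}\label{sec:examples}

\subsection{A three-player instance}
We use the instance $p=(\frac12,\frac13,\frac16)$ of Wei and Wei (2025), with the anchor $\phi_3=\frac{23}{216}$. The equations \eqref{eq:system} for $a=1,2$ are
\[
\tfrac52\phi_1-2\phi_2-\tfrac12\phi_3=\tfrac49,\qquad 3\phi_1-2\phi_2-\phi_3=\tfrac7{12}.
\]
Subtracting gives $\phi_1-\phi_3=\frac5{18}$. Hence $\phi_1=\frac{83}{216}$ and $\phi_2=\frac{25}{108}$, and no further integral has been evaluated.

\subsection{Comparison across the number of anchors}
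The table lists the optimal cost for several values of $m$, with $\varepsilon\in(0,1)$ fixed.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Missing values $m$ & Optimal cost & Lower bound holds for\\
\midrule
$O(1)$ & $O(n)$ & ---\\
$\lceil\log n\rceil$ & $\Theta(n\log\log n)$ & admissible schemes\\
$\lceil n^{\varepsilon}\rceil$ & $\Theta(n\log n)$ & admissible schemes\\
at least $\varepsilon n$ & $\Theta(n\log n)$ & all schemes\\
\bottomrule
\end{tabular}
\end{center}
The last row includes the setting of Wei and Wei (2025), with one anchor or any fixed number of them. No choice of identities can make their $O(n)$ propagation step exact in this model. In particular, $T$ has no exact linear-cost recursion of the kind known for airport and nearest-neighbour games.

\subsection{Limits of this analysis}
For schemes that both test and divide by quantities involving the anchors, we prove only Theorem~\ref{thm:advice}. Whether the bound $\Omega(n\log m)-O(n)$ extends to them remains open. Admissibility enters only through Lemmas~\ref{lem:reduce} and~\ref{lem:R}.

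The upper and lower bounds match for nonscalar operations and tests. For the total number of operations, a factor of $\log m$ separates them. The constants have not been optimized, so the lower bounds are asymptotic statements. All results concern exact arithmetic, and we make no claim about the floating-point stability of \eqref{eq:system}.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Baur, W., and Strassen, V. (1983). The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 317--330.

Ben-Or, M. (1983). Lower bounds for algebraic computation trees. \emph{Proc. 15th ACM STOC}, 80--86.

Borodin, A., and Moenck, R. (1974). Fast modular transforms. \emph{J. Comput. System Sci.} 8, 366--386.

B\"urgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). \emph{Algebraic Complexity Theory}. Springer.

Cabello, S., and Chan, T. M. (2018). Computing Shapley values in the plane. arXiv:1804.03894.

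Chardin, M. (1989). Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \emph{Bull. Soc. Math. France} 117, 305--318.

Heintz, J., and Sieveking, M. (1980). Lower bounds for polynomials with algebraic coefficients. \emph{Theoret. Comput. Sci.} 11, 321--330.

Jia, R., et al. (2019). Efficient task-specific data valuation for nearest neighbor algorithms. \emph{Proc. VLDB Endow.} 12, 1610--1623.

Littlechild, S. C., and Owen, G. (1973). A simple expression for the Shapley value in a special case. \emph{Management Sci.} 20, 370--372.

Matsumura, H. (1986). \emph{Commutative Ring Theory}. Cambridge University Press.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S. L. (2026). QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Narayanan, A. K. (2026). Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848.

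Owen, G. (1972). Multilinear extensions of games. \emph{Management Sci.} 18, 64--79.

Rosales, D. (2014). Cooperative product games. arXiv:1401.8144.

Shoup, V., and Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity} 6, 301--311.

Strassen, V. (1973). Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numer. Math.} 20, 238--251.

Uribarri, G., and Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

Wei, J. D., and Wei, G. (2025). An anchor-and-propagate scheme for certified $O(n^2)$ computation of Shapley vectors in cooperative product games. arXiv:2510.07572 (revised version).

Yomdin, Y., and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer.

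\endgroup
\end{document}
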